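# MATCHING LOWER AND UPPER BOUNDS ON AN ASYMMETRIC LIPSCHITZ LOSS OF A CONVEX COMBINATION OF CLASSIFIERS, FOR PACKING EXPONENT $V>2$

Claude

*Autonomous unpublished manuscript*

**Tóm tắt.** Xét một lớp bộ phân loại cơ sở có số xếp chặt đều $O(u^{-V})$ với $V>2$, một hàm mất mát Lipschitz bị chặn, và các mẫu độc lập có trọng số. Với mọi bộ trọng số, bài báo xác định bậc chính xác, trong trường hợp xấu nhất, của độ lệch giữa mất mát kỳ vọng và $1+\varepsilon$ lần mất mát thực nghiệm của các tổ hợp lồi, với $0<\varepsilon\le1$.

**Abstract.** Pham and Cham bounded the expected Lipschitz loss of a convex combination of classifiers by its empirical loss, for independent examples with unequal costs. We find how far this bound can be improved when the base class has uniform packing numbers $O(u^{-V})$ with $V>2$. For every vector of costs, every margin $\delta\le1/2$ and every $\varepsilon\in(0,1]$, we determine up to a constant factor the worst-case expected excess, over the convex hull, of the true loss above $1+\varepsilon$ times the empirical loss. For fixed $\delta,\varepsilon$ and costs $a_1\ge a_2\ge\cdots$, its order is $(\sum_i a_i^2i^{-2/V})^{1/2}$. With equal costs and zero empirical loss, the rate is $n^{-1/2-1/V}$ instead of $n^{-1/2-1/(2V+2)}$. The lower bound applies to every learning rule that outputs a convex combination. The upper bound rests on a square-summable refinement of the entropy estimate for convex hulls.

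**Keywords.** Asymmetric error, convex hull, minimax lower bound, ratio-type inequality, weighted empirical process

## 1. INTRODUCTION

In an imbalanced classification problem, the two classes are usually sampled separately and their errors are priced differently. A learner receives $n_1$ positive and $n_2$ negative examples, and seeks a function $f$ with a small asymmetric loss
$$\lambda_1\mathbb E[\varphi(f(x))\mid y=1]+\lambda_2\mathbb E[\varphi(-f(x))\mid y=-1].\tag{1.1}$$
Here $\lambda_1,\lambda_2>0$ are costs with sum one, and $\varphi:\mathbb R\to[0,1]$ is $\delta^{-1}$-Lipschitz. The standard example is the *ramp loss* $\varphi(s)=\min\{1,(1-s/\delta)_+\}$. In boosting, $f$ is a convex combination of members of a base class.

Pham and Cham [18] compared (1.1) with its empirical version, and more generally allowed each example its own cost and distribution. Suppose the base class has uniform packing numbers $O(u^{-V})$, and let $\alpha=2V/(V+2)$. For a classifier with zero empirical loss, the main term of their bound is
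$$(\delta^{-\alpha}/n')^{2/(2+\alpha)},\qquad n'=\min\{n_1/\lambda_1,\ n_2/\lambda_2\}.$$
We ask whether this exponent is the right one, and whether $n'$ is the right summary of the costs.

For $V>2$, both answers are negative. When $\delta\le1/2$, the worst-case order at zero empirical loss is
$$\lambda_1\min\{1,\delta^{-1}n_1^{-1/\alpha}\}+\lambda_2\min\{1,\delta^{-1}n_2^{-1/\alpha}\}.$$
For example, when $V=4$ the exponent $3/5$ improves to $3/4$, and no further. This is a special case of one formula that covers all vectors of costs, as well as nonzero empirical loss. We construct base classes on which the formula is a lower bound, and prove that it is an upper bound for every base class with exponent $V>2$.

Section 2 discusses earlier bounds. Section 3 states the results, section 4 concludes, and section 5 contains the proofs.

## 2. RELATED WORK

Let $\mathcal H$ be a class of functions $\mathcal X\to[-1,1]$. Write $D(\mathcal H,u)$ for the supremum, over probability measures $Q$, of its $u$-packing number in $L_2(Q)$. The usual assumption is
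$$D(\mathcal H,u)\le Bu^{-V},\qquad 0<u\le1.\tag{2.2}$$
By Haussler's theorem [11], it holds for a binary class with $V$ equal to twice the VC-dimension. Under (2.2), the convex hull has entropy $O(u^{-\alpha})$ [3, 23].

Koltchinskii and Panchenko [14, 15] localized this entropy estimate in $L_2$ to obtain ratio-type inequalities; see also Giné and Koltchinskii [10]. Theorem 3.2 of [18] is the weighted version of Theorem 1 of [15]. These arguments lead to the exponent $2/(2+\alpha)$. The optimality example in [14] concerns the choice of $\kappa$ in bounds of the form $\delta^{-\kappa}n^{\kappa/2-1}$, and leaves room for bounds of another shape.

Rates close to $1/n$ are known when the true classification error is compared with the empirical error at a positive margin [4, 15]. Recent advances in that direction are [8, 12, 13]. Such rates also hold for smooth losses [21]. We keep the same Lipschitz loss on both sides, and our lower bound excludes such rates in this setting.

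The idea of improving on $L_2$ localization by covering in stronger norms appears in [4, 21]. For equal costs and zero empirical loss, integrating margin bounds over the threshold gives the exponent $1/\alpha$ up to logarithmic factors. Our contribution is the exact order, for all costs and all multipliers $1+\varepsilon\in(1,2]$. Earlier weighted bounds summarize the costs by $1/\max_i a_i$ [18] or $1/\sum_i a_i^2$ [5]. Neither number determines the order in our problem.

Several tools are borrowed. The lower bound uses Assouad's method [2], and the VC-dimension of our binary example is bounded by a subgroup argument of the kind used in [1]. The upper bound uses offset symmetrization [16, 24] and a covering theorem of Rudelson and Vershynin [19]. Its main new step is Lemma 5.4. The conclusion of that lemma resembles Talagrand's ellipsoid theorem [22], which requires uniform convexity. We prove it using nested nets, as is customary for convex hulls, and a square-function estimate in the spirit of Burkholder [6].

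## 3. MAIN RESULTS

Fix labels $y_i\in\{-1,1\}$ and costs $a_1\ge\dots\ge a_n>0$ with sum one. Put $a_i=0$ for $i>n$, and $n'=1/a_1$. The instances $x_1,\dots,x_n$ are independent and may have different distributions. For a $\delta^{-1}$-Lipschitz function $\varphi:\mathbb R\to[0,1]$, let
$$L_n(f)=\sum_{i=1}^n a_i\varphi(y_if(x_i)),\qquad L(f)=\mathbb EL_n(f).$$
Throughout, $V>2$ and $1/\alpha=1/2+1/V$. The positive constants $c,K$ depend only on $V$ and $B$, and may change from line to line. We assume that all suprema are measurable.

The quantity that governs the problem is
$$\Psi(\Lambda,\varepsilon)=\sum_{i\le\Lambda^\alpha}a_i+\Bigg(\sum_{i>\Lambda^\alpha}a_i^2\min\Big\{\Lambda^\alpha,\ \frac{\Lambda^2}{(\varepsilon^2i)^{2/V}}\Big\}\Bigg)^{1/2}.\tag{3.3}$$
We begin with the lower bound, proved in section 5.1.

**Theorem 3.1.** *For every $V>2$ there is a class $\mathcal H$ satisfying (2.2) for which the following hold, for all $n$, all costs and labels, all $\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$, with $\varphi$ the ramp loss.*

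*(i) For every learning rule $\hat f$ with values in $conv(\mathcal H)$, possibly randomized, there are distributions of the $x_i$ such that*
$$\mathbb EL(\hat f)\ge(1+\varepsilon)\inf_{f\in conv(\mathcal H)}L(f)+c\,\Psi(1/\delta,\varepsilon).$$

*(ii) There are distributions of the $x_i$ such that*
$$\mathbb E\sup_{f\in conv(\mathcal H)}\big(L(f)-(1+\varepsilon)L_n(f)\big)\ge c\,\Psi(1/\delta,\varepsilon).$$

*When $\varepsilon=1$, the infimum in (i) can be made zero, and the supremum in (ii) can be restricted to functions with $L_n(f)=0$. When $V$ is an even integer, (ii) also holds for a $\{-1,1\}$-valued class satisfying (2.2).*

The upper bound retains the sparsity parameters of [15, 18]. Let $\mathcal F_{d,\gamma}$ consist of the functions $\sum_jw_jh_j$ with $h_j\in\mathcal H$, $w_j\ge0$, $\sum_jw_j\le1$ and $\sum_{j>d}w_j\le\gamma$. In particular, $conv(\mathcal H)\subseteq\mathcal F_{0,1}$.

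**Theorem 3.2.** *Let $\mathcal H$ satisfy (2.2) with $V>2$. Fix an integer $d\ge0$, numbers $\gamma,\delta,\varepsilon\in(0,1]$ and $t>0$, and a $\delta^{-1}$-Lipschitz loss $\varphi:\mathbb R\to[0,1]$. With probability at least $1-e^{-t}$, every $f\in\mathcal F_{d,\gamma}$ satisfies*
$$L(f)\le(1+\varepsilon)L_n(f)+K\Psi(\gamma/\delta,\varepsilon)+K\,\frac{d\log(2n'/\delta)+t}{\varepsilon n'}.$$
*Moreover, $\mathbb E\sup_{f\in\mathcal F_{0,\gamma}}(L(f)-(1+\varepsilon)L_n(f))\le K\Psi(\gamma/\delta,\varepsilon)$.*

The proof is in section 5.2. On the whole convex hull, the two theorems agree up to a constant factor. For comparison with [18], we also give a ratio form.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, let $s=d\log(2n'/\delta)+t+\log\log(16n')$. With probability at least $1-e^{-t}$, every $f\in\mathcal F_{d,\gamma}$ satisfies*
$$L(f)-L_n(f)\le K\left(\Big(\frac\gamma\delta\Big)^{\alpha/2}\frac{L(f)^{1-\alpha/2}}{\sqrt{n'}}+\sqrt{\frac{sL(f)}{n'}}\right).$$

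In [15, 18], the power of $L(f)$ in the first term is $1/2-\alpha/4$. Corollary 3.1 doubles it. Any larger power would give a rate $o(n^{-1/\alpha})$ for equal costs and zero empirical loss, contrary to Theorem 3.1.

Our last result returns to (1.1). Both corollaries are proved in section 5.3.

**Corollary 3.2.** *Let $V>2$, $\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$. Give each positive example cost $\lambda_1/n_1$ and each negative example cost $\lambda_2/n_2$. Put*
$$\psi(N)=\min\{1,\ \delta^{-\alpha/2}N^{-1/2},\ \varepsilon^{-2/V}\delta^{-1}N^{-1/\alpha}\}.$$
*For every $\mathcal H$ satisfying (2.2),*
$$\mathbb E\sup_{f\in conv(\mathcal H)}\big(L(f)-(1+\varepsilon)L_n(f)\big)\le K\big(\lambda_1\psi(n_1)+\lambda_2\psi(n_2)\big).$$
*Conversely, Theorem 3.1 holds with $\lambda_1\psi(n_1)+\lambda_2\psi(n_2)$ in place of $\Psi$, and with examples that are i.i.d. within each class.*

For example, fix $\delta,\varepsilon$ and take $n_1=1$, $\lambda_1=1/N$, $n_2=N^2$. The order is then $1/N$. Equal costs with the same $n'$ give $N^{-1/\alpha}$, while equal costs with a comparable $\sum_ia_i^2$ give $N^{-2/\alpha}$.

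Theorem 3.2 cannot be deduced from the entropy of $conv(\mathcal H)$ alone. To see this, take the ramp loss with $\delta=1$, positive labels, and the class of all $f$ with $1-j^{-1/\alpha}\le f(z_j^\pm)\le1$ on distinct points $z_j^\pm$. Its entropy is $O(u^{-\alpha})$, even in the supremum norm. If $x_i$ is uniform on $\{z_i^+,z_i^-\}$, some $f$ has $L_n(f)=0$ and $L(f)=\frac12\sum_ia_ii^{-1/\alpha}$. For $a_i\propto i^{1/\alpha-1}$, this exceeds $\Psi(1,1)$ by a factor of order $\sqrt{\log n}$.

The restriction $V>2$ is also necessary. The classifiers that equal $-1$ at one point and $1$ elsewhere satisfy (2.2) with $V=2$. A uniform sample of size $n$ from $\lceil2n/\log n\rceil$ positive points misses one of them with probability tending to one. This gives a deviation of order $(\log n)/n$, whereas (3.3) would give $\sqrt{\log n}/n$.

## 4. CONCLUSION

For packing exponent $V>2$, formula (3.3) gives the worst-case remainder in the weighted Lipschitz loss bound on the convex hull. No rule that outputs a convex combination has a smaller worst-case remainder, beyond a constant factor. We have not shown that the term involving $d$ is optimal, and the lower bound concerns the ramp loss rather than the classification error. For $V\le2$, Theorem 3.2 applies with any larger exponent $V'>2$, but the exact order is not determined here.

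## 5. PROOFS

### 5.1. Proof for Theorem 3.1

We may assume that all labels are positive. In general, append a sign to every instance, multiply every base function by that sign, and give $x_i$ the sign $y_i$. This does not change the uniform packing numbers.

Let $k=\lceil\delta^{-\alpha}\rceil$, so that $\delta^{-2}\le k^{2/\alpha}\le4\delta^{-2}$. Call $\tau_1,\dots,\tau_J\in[0,1]$ *admissible* if
$$\sum_j\tau_j^2j^{2/V}\le k^{2/\alpha}/144.$$

**Lemma 5.1.** *For every $V>2$ there is a class $\mathcal H$ satisfying (2.2) with the following property. For every $\delta\in(0,1/2]$ and admissible $\tau$, there are distinct points $z_0,z_1^\pm,\dots,z_J^\pm$ such that, with $\mathcal G=conv(\mathcal H)$:*

*(a) every $f\in\mathcal G$ satisfies $\varphi(f(z_j^+))+\varphi(f(z_j^-))\ge\tau_j$ for all $j$;*

*(b) for every $s\in\{-1,1\}^J$, some $f_s\in\mathcal G$ has loss $0$ at $z_0$ and at each $z_j^{s_j}$, and loss $\tau_j$ at each $z_j^{-s_j}$.*

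*For even $V$, the same holds for a binary class and some $\mathcal G\subseteq conv(\mathcal H)$.*

*Proof.* Both constructions use the following observation. Let $g_1,\dots,g_J$ be orthogonal functions of a random parameter $\omega$, with $\mathbb Eg_j^2\ge j^{-2/V}/8$, and let $|u_j|\le2\delta\tau_j$. By admissibility, $\rho=\sum_ju_jg_j/\mathbb Eg_j^2$ satisfies $\mathbb E\rho^2\le1$. Hence $\mathbb E|\rho|\le1$, and $\mathbb E\rho g_j=u_j$. It follows that
$$(u_j)_{j\le J}\in conv\{\pm(g_j(\omega))_{j\le J}\}.\tag{5.4}$$
In both constructions we put $g_0=0$.

*The real-valued class.* For $\omega\in[0,1]$, let $g_j(\omega)=\frac12j^{-1/V}\cos(2\pi j\omega)$. Under the uniform distribution these functions meet the conditions above. Instances are triples $(j,b,\sigma)$ with $j\ge0$, $b\in[0,1/2]$ and $\sigma=\pm1$. The base functions are
$$h_{\omega,\zeta}(j,b,\sigma)=b+\sigma\zeta g_j(\omega),\qquad\zeta=\pm1.$$
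Condition (2.2) holds because
$$|g_j(\omega)-g_j(\omega')|\le j^{-1/V}\min\{1,\pi j|\omega-\omega'|\}\le(\pi|\omega-\omega'|)^{1/V}.$$

Take $z_0=(0,\delta,1)$ and $z_j^\pm=(j,\delta(1-\tau_j/2),\pm1)$. For every $f\in conv(\mathcal H)$, the two numbers $1-f(z_j^\pm)/\delta$ have sum $\tau_j\le1$. After truncation to $[0,1]$, their sum is at least $\tau_j$. This proves (a). Property (b) follows from (5.4) with $u_j=s_j\delta\tau_j/2$.

*The binary class.* Let $\nu=V/2$. For $l\ge1$ and $r=(1,r_2,\dots,r_\nu)$ with integers $0\le r_i<2^l$, put
$$E_{l,r,b}=\{\omega\in\mathbb Z^\nu:\langle r,\omega\rangle\equiv b\pmod{2^l}\}.$$
List the functions
$$\mathbf 1_{E_{l,r,b}}-\mathbf 1_{E_{l,r,b+2^{l-1}}},\qquad 0\le b<2^{l-1},$$
as $g_1,g_2,\dots$ in order of increasing $l$. Take $\omega$ uniform over a common period of $g_1,\dots,g_J$. There are $2^{l\nu-1}$ functions at level $l$, so if $g_j$ has level $l$, then $\mathbb Eg_j^2=2^{1-l}\ge(2j)^{-2/V}$.

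These functions are orthogonal. Those with the same $(l,r)$ have disjoint supports. Moreover, a function with parameters $(l,r)$ has only Fourier frequencies $ur/2^l\bmod\mathbb Z^\nu$ with $u$ odd. Such a frequency determines $l$ and $u\bmod2^l$ through its first coordinate, and then determines $r$.

Instances are now pairs $(j,\sigma)$. Let $\mathcal H$ consist of the constant $1$ and the functions
$$h_{\omega,\zeta,\eta}(j,\sigma)=\begin{cases}\sigma\zeta g_j(\omega),&g_j(\omega)\ne0,\\ \eta,&g_j(\omega)=0,\end{cases}\qquad\omega\in\mathbb Z^\nu,\quad\zeta,\eta=\pm1.$$
Averaging over $\eta$ gives $\sigma\zeta g_j(\omega)$. Apply (5.4) with $u_j=s_j\delta\tau_j/(1-\delta)$, and mix the result with the constant function, which receives weight $\delta$. We obtain $f_s(j,\sigma)=\delta+\sigma s_j\delta\tau_j$ for $1\le j\le J$, and $f_s(0,\sigma)=\delta$. Thus (a) and (b) hold with $\mathcal G=\{f_s\}$, $z_0=(0,1)$ and $z_j^\pm=(j,\pm1)$.

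It remains to check (2.2). We claim that the indicator functions $(l,r,b)\mapsto\mathbf 1[\omega\in E_{l,r,b}]$, indexed by $\omega$, have VC-dimension at most $\nu$. Given $\nu+1$ of the sets, their frequencies $r/2^l$ generate a finite $2$-subgroup $\Gamma$ of $(\mathbb R/\mathbb Z)^\nu$. The vector space $\Gamma/2\Gamma$ has dimension at most $\nu$. Hence $\nu$ of the frequencies generate $\Gamma/2\Gamma$, and therefore $\Gamma$. The remaining frequency is an integer combination of these. If all $\nu+1$ sets have a common point, membership in those $\nu$ sets thus forces membership in the last. This proves the claim.

By [11], the indicator class has uniform packing numbers $O(u^{-2\nu})$. For fixed $\zeta,\eta$, two base functions can disagree at $(j,\sigma)$ only if one of the two indicators defining $g_j$ differs. Splitting the mass of each instance between these two sets transfers the packing bound to $\mathcal H$. ∎

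**Lemma 5.2.** *In the setting of Lemma 5.1, let $\pi_{ij}\ge0$ and $b_{ij}\in[0,1]$ satisfy $\sum_j\pi_{ij}\le1$ for all $i$, and $\sum_i\pi_{ij}b_{ij}^2\le1/2$ for all $j$. Under $\mathbb P_s$, let $x_i=z_j^{\pm s_j}$ with probability $\pi_{ij}(1\pm b_{ij})/2$, and $x_i=z_0$ otherwise. For every rule $\hat f$ with values in $\mathcal G$, some $s$ satisfies*
$$\mathbb E_sL(\hat f)-(1+\varepsilon)L(f_s)\ge R:=\sum_{i,j}a_i\pi_{ij}\tau_j\Big(\frac{b_{ij}}{16}-\frac{\varepsilon(1-b_{ij})}2\Big).\tag{5.5}$$

*Proof.* Under $\mathbb P_s$, properties (a) and (b) give
$$L(f_s)=\sum_{i,j}a_i\pi_{ij}\tau_j\frac{1-b_{ij}}2,\qquad L(f)\ge L(f_s)+\sum_{i,j}a_i\pi_{ij}b_{ij}\varphi(f(z_j^{s_j}))$$
for $f\in\mathcal G$. If $s,s'$ differ only at $j$, the Hellinger affinity of the two sample laws is
$$\prod_i\Big(1-\pi_{ij}+\pi_{ij}\sqrt{1-b_{ij}^2}\Big)\ge1-\sum_i\pi_{ij}b_{ij}^2\ge\frac12.$$
By Cauchy–Schwarz, $\min(\mathbb P_s,\mathbb P_{s'})$ has mass at least $1/8$. By (a), the average over $s$ of $\mathbb E_s\varphi(\hat f(z_j^{s_j}))$ is therefore at least $\tau_j/16$. So (5.5) holds on average over $s$. ∎

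Lemma 5.2 gives part (i) with remainder $R$. For part (ii), let $\hat f$ minimize $L_n$ over the finite set $\{f_s\}$. Then $\mathbb E_sL_n(\hat f)\le L(f_s)$, so the expected supremum is also at least $R$. It remains to make $R\ge c\Psi(1/\delta,\varepsilon)$.

Let $m=\max\{1,\lfloor(16\varepsilon)^{-2}\rfloor\}\ge1/(512\varepsilon^2)$. Take disjoint index sets $I_j$ of size at most $m$, discarding indices above $n$, and put $A_j=(\sum_{i\in I_j}a_i^2)^{1/2}$. Set $\pi_{ij}=1/2$ and $b_{ij}=a_i/A_j$ for $i\in I_j$, and $\pi_{ij}=0$ otherwise. If $|I_j|=1$, the negative term in (5.5) vanishes. If $|I_j|>1$, then $\varepsilon\sum_{i\in I_j}a_i\le\varepsilon\sqrt mA_j\le A_j/16$. Hence
$$R\ge\frac1{64}\sum_j\tau_jA_j.$$
We use three choices.

First, take $I_j=\{j\}$ and $\tau_j=1/12$ for $j\le k$. This is admissible and gives $R\ge c\sum_{i\le k}a_i$.

Second, keep $\tau$ and take $I_j=\{j,j+k,\dots,j+(m-1)k\}$. Since the costs are nonincreasing, $A_j^2\ge k^{-1}\sum_{k\le i\le km}a_i^2$. Hence $R\ge c(k\sum_{k\le i\le km}a_i^2)^{1/2}$.

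Third, if $n>km$, take $I_j=\{(j-1)m+1,\dots,jm\}$, so that $A_j$ is nonincreasing. Put
$$\theta_j=\min\{1,(k/j)^{2/V}\},\quad\bar A_j=A_{\max(j,k)},\quad S^2=\sum_j\theta_j\bar A_j^2,\quad\tau_j=\frac{\sqrt k\,\theta_j\bar A_j}{12S}.$$
Since $S^2\ge kA_k^2$, we have $\tau_j\le1$. Since $\theta_jj^{2/V}\le k^{2/V}$, the sequence is admissible. Thus $R\ge c\sqrt kS$. For $j>k$ and $i\in I_j$ we have $j\le2i/m$, so $k\theta_j\ge c\delta^{-2}(\varepsilon^2i)^{-2/V}$. Hence
$$R\ge c\Big(\sum_{i>km}a_i^2\delta^{-2}(\varepsilon^2i)^{-2/V}\Big)^{1/2}.$$

The best of the three choices gives $R\ge c\Psi(1/\delta,\varepsilon)$. If $\varepsilon=1$, then $m=1$ and every $b_{ij}$ in use equals one. In that case $L(f_s)=0$, and the empirical minimizer has $L_n(\hat f)=0$. ∎

### 5.2. Proof for Theorem 3.2

Let $\mathcal C=conv(\mathcal H\cup-\mathcal H)$. For real $\nu>0$, let $e(S,\nu)$ be the infimum of the radii at which $S$ can be covered by at most $2^\nu$ balls. Let $v(F,u)$ be the largest size of a set on which, for some function $g$ and every subset, a member of $F$ is at least $g+u$ on that subset and at most $g$ on its complement. We recall that $v(F,2u)\le K\log D(F,cu)$ [19]. We need the following published results.

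**Proposition 5.1.**

*(a) [23, Theorem 2.6.9] Under (2.2), $\log D(\mathcal C,u)\le Ku^{-\alpha}$.*

*(b) [19, Theorem 4.4] Let $F$ be bounded by $1$ on $N$ points. The logarithm of its $1/2$-covering number in the supremum norm is at most $Kv\log^2(2N/v)$, where $v=v(F,c)$ and $c,K$ are absolute constants.*

*(c) [7] If $S$ is the absolutely convex hull of $m$ vectors of norm at most $\rho$ in a Hilbert space, then $e(S,\nu)\le K\rho\,(\log(2+m/\nu)/\nu)^{1/2}$.*

*(d) [20; 9, section 3.2.2] Let $1/r=1+\beta$ with $\beta>0$. In $\ell_1^m$, the set $S=\{z:\|z\|_r\le m^\beta\}$ satisfies $e(S,\nu)\le K_\beta(m/\nu)^{2\beta}$.*

*(e) [17] If $\xi$ is a vector of independent uniform signs and $F:\mathbb R^n\to\mathbb R$ is convex, then*
$$\mathbb E\exp\Big(\inf_z\{F(z)+|\xi-z|^2/16\}\Big)\le\exp(\mathbb EF(\xi)).$$

Part (d) is a weakened form of Schütt's estimate for $r<1$. Part (e) is Maurey's convex property $(\tau)$ followed by Jensen's inequality.

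We first pass from $L_2$ to $L_p$. This step is essentially contained in [19], and we include its derivation from (b). Constants may now depend on $p$, which will later be chosen in terms of $V$.

**Lemma 5.3.** *For $2\le p<\infty$ and every finitely supported probability measure $Q$, we have $e(\mathcal C,\nu)\le K\nu^{-1/\alpha}$ in $L_p(Q)$.*

*Proof.* By (a), $v(\mathcal C,u)\le Ku^{-\alpha}$. On $N$ points, apply (b), after translation and rescaling, to the part of $\mathcal C$ in a supremum-norm ball of radius $2^{-s}$. Halving the radius costs at most $K2^{s\alpha}\log^2(2+N2^{-s\alpha})$ in entropy. Summing over $s$, the supremum-norm entropy of $\mathcal C$ at scale $u\le1$ is at most
$$Ku^{-\alpha}\log^2(2+Nu^\alpha).\tag{5.6}$$

Take $M\ge2$ members of $\mathcal C$ at mutual $L_p(Q)$-distances greater than $u$. Every difference $g$ satisfies $Q(|g|>2^{s-1}u)>2^{-s(p+1)-2}$ for some $s\ge0$. Otherwise, summation over dyadic levels would give $Q|g|^p<u^p$.

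For each $s$ with $2^{s-1}u<2$, draw $\lceil2^{s(p+1)+3}\log M\rceil$ points from $Q$. A pair assigned to $s$ fails to differ by more than $2^{s-1}u$ on these points with probability at most $M^{-2}$. So we can choose the samples to separate all pairs. Cover $\mathcal C$ on the $s$-th sample at scale $2^{s-2}u$. No two of our functions share a ball in every cover, and (5.6) gives
$$u^\alpha\log M\le K\sum_{s\ge0}2^{-s\alpha}\log^2\big(2+K2^{s(p+1+\alpha)}u^\alpha\log M\big)\le K\log^2(2+u^\alpha\log M).$$
Hence $\log M\le Ku^{-\alpha}$. ∎

Lemma 5.3 bounds each term of the series below. The next lemma bounds the whole series.

**Lemma 5.4.** *Let $2<p<\infty$, and let $Q_0,Q_1,\dots$ be probability measures on a common finite set. Let $f$ be a random element of $conv(\mathcal H)$ with finitely many values, and put*
$$q_j=\min_{|T|\le2^{2^j}}\mathbb E\min_{g\in T}\|f-g\|_{L_p(Q_j)}.$$
*Then $\sum_{j\ge0}(2^{j/\alpha}q_j)^2\le K$.*

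*Proof.* Restrict all functions to the union of the supports. We may assume that $\mathcal H$ is finite and $f=\sum_hw(h)h$, where $w$ is a random probability vector. Let $\mu=\mathbb Ew$, and discard every $h$ with $\mu(h)=0$. Put
$$\kappa=\frac1{4V},\qquad\beta=\frac1{8V(p-1)},\qquad\frac1r=1+\beta.$$

*Step 1: nested partitions.* Define $\|g\|_{(k)}^2=\sum_j2^{-2\kappa|j-k|}Q_jg^2$. This is the squared $L_2$ norm of a measure of mass between $1$ and $K$, and $\|g\|_{(k)}\le2^{\kappa|k-k'|}\|g\|_{(k')}$.

Let $N_0$ consist of one element of $\mathcal H$. For $k\ge1$, let $N_k$ be a maximal $2^{-k/V}$-separated subset of $\mathcal H$ in $\|\cdot\|_{(k)}$. Then $|N_k|\le m_k:=\lceil K2^k\rceil$. Since $\kappa<1/V$, we have $N_{k^*}=\mathcal H$ for some $k^*$.

For $k<k^*$, attach each element of $N_{k+1}$ to a nearest element of $N_k$ in $\|\cdot\|_{(k)}$. Grouping functions by their ancestor in $N_k$ gives nested partitions $\mathcal A_k$ of $\mathcal H$. Each cell of $\mathcal A_k$ has $\|\cdot\|_{(k)}$-diameter at most
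$$K\sum_{i\ge k}2^{\kappa(i-k)-i/V}\le K2^{-k/V}.$$

For a cell $A\in\mathcal A_k$, let $h_A$ be its $\mu$-barycentre, $W_A=w(A)/\mu(A)$, and $A'\in\mathcal A_{k-1}$ its parent. Put $z_A=\mu(A)(W_A-W_{A'})$. These numbers sum to zero over the children of each cell, so
$$f-\mathbb Ef=\sum_{k=1}^{k^*}\sum_{A\in\mathcal A_k}z_A(h_A-h_{A'}).\tag{5.7}$$
For $A\in\mathcal A_k$, the vector $h_A-h_{A'}$ belongs to $2\mathcal C$ and has $L_2(Q_j)$-norm at most $K2^{\kappa|j-k|-k/V}$.

*Step 2: the coefficients.* Let $\rho_k=m_k^{-\beta}\|(z_A)_{A\in\mathcal A_k}\|_r$. By Hölder's inequality, $\rho_k\le\sum_{A\in\mathcal A_k}|z_A|\le2$. We claim that
$$\sum_k(\mathbb E\rho_k)^2\le K.\tag{5.8}$$
With the convention $0/0=0$, put
$$U_A=W_A+W_{A'},\qquad\Gamma_A=\frac{(W_A-W_{A'})^2}{U_A^{1+2\beta}},\qquad G_k=\sum_{A\in\mathcal A_k}\mu(A)\Gamma_A.$$
Let $\chi(s)=s^{1-2\beta}$. When $W_{A'}>0$, Taylor's formula gives
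$$\beta(1-2\beta)\Gamma_A\le\chi(W_{A'})+\chi'(W_{A'})(W_A-W_{A'})-\chi(W_A).$$
When $W_{A'}=0$, also $W_A=\Gamma_A=0$. Multiply by $\mu(A)$ and sum over all cells and levels. The linear terms cancel and the others telescope, giving $\sum_kG_k\le1/(\beta(1-2\beta))$.

Now $|z_A|=(\mu(A)\Gamma_A)^{1/2}(\mu(A)U_A)^{1/2}U_A^\beta$, and $\sum_{A\in\mathcal A_k}\mu(A)U_A=2$. Hölder's inequality with exponents $2,2,1/\beta$ yields
$$\rho_k\le(2G_k)^{1/2}\Big(\frac1{m_k}\sum_{A\in\mathcal A_k}U_A\Big)^\beta.$$
By the choice of $\mu$, every cell has $\mathbb EU_A=2$. The Cauchy–Schwarz and Jensen inequalities give $(\mathbb E\rho_k)^2\le4\mathbb EG_k$, which proves (5.8).

*Step 3: covering one level.* Fix $j\ge2$. Let $C_k$ be the absolutely convex hull of the vectors $h_A-h_{A'}$, $A\in\mathcal A_k$. Let $S_k$ be the set of their linear combinations whose coefficient vector has $\ell_r$ quasi-norm at most $m_k^\beta$. Let $0<\nu\le2^j$ and $x=2^k/\nu$.

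Lemma 5.3 gives $e(C_k,\nu)\le K\nu^{-1/\alpha}$ in $L_{2p}(Q_j)$, and hence in $L_p(Q_j)$. If $k\ge j$, then $x\ge2^{k-j}$, and Proposition 5.1(c) gives, in $L_2(Q_j)$,
$$e(C_k,\nu)\le K\nu^{-1/\alpha}x^{\kappa-1/V}\sqrt{\log(2+x)}\le K\nu^{-1/\alpha}x^{-1/(2V)}.$$
Intersect the $L_2$ and $L_{2p}$ covers, and use $\|g\|_p\le\|g\|_2^\theta\|g\|_{2p}^{1-\theta}$ with $\theta=1/(p-1)$. For $k\ge j$ this gives $e(C_k,2\nu)\le K\nu^{-1/\alpha}x^{-4\beta}$ in $L_p(Q_j)$.

By Proposition 5.1(d), at most $2^\nu$ translates of $Kx^{2\beta}C_k$ cover $S_k$. Therefore, in $L_p(Q_j)$,
$$e(S_k,3\nu)\le K\nu^{-1/\alpha}\begin{cases}x^{2\beta},&k<j,\\x^{-2\beta},&k\ge j.\end{cases}$$
Choose $\nu_k=c2^{j-\beta|j-k|}$, with $c$ so small that $3\sum_k\nu_k\le2^{j-1}$. Since $\alpha>1$ and $\beta<1/4$, both cases give $e(S_k,3\nu_k)\le K2^{-j/\alpha-\beta|j-k|/2}$. Consequently, the Minkowski sum $\Sigma_j=\sum_k2^{\beta|j-k|/4}S_k$ satisfies
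$$e(\Sigma_j,2^{j-1})\le K2^{-j/\alpha}.$$

*Step 4: summation.* Let $R_j$ be the smallest element of $\{2^{-j},\dots,1,2\}$ that is at least $\max_k2^{-\beta|j-k|/4}\rho_k$. Each $S_k$ is star-shaped about zero, so (5.7) shows that $f\in\mathbb Ef+R_j\Sigma_j$. Take the union of the rescaled and translated nets over the $j+2$ possible values of $R_j$. It has at most $(j+2)2^{2^{j-1}}\le2^{2^j}$ elements, and hence
$$2^{j/\alpha}q_j\le K\,\mathbb ER_j\le K\Big(2^{-j}+\sum_k2^{-\beta|j-k|/4}\mathbb E\rho_k\Big).$$
The lemma follows from (5.8), Young's convolution inequality, and $q_0,q_1\le1$. ∎

**Lemma 5.5.** *Fix points $x_i$ and $\Lambda$-Lipschitz functions $\ell_i:\mathbb R\to[0,1]$. For independent uniform signs $\xi_i$ and $\varepsilon\in(0,1]$, let*
$$Z_\varepsilon=\sup_{f\in conv(\mathcal H)}\sum_ia_i(\xi_i-\varepsilon)\ell_i(f(x_i)).$$
*Then $\mathbb EZ_\varepsilon\le K\Psi(\Lambda,\varepsilon)$.*

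*Proof.* It suffices to bound the expected sum when $f$ is an arbitrary function of the signs. Let $l_0$ be the least nonnegative integer with $2^{l_0}>2\Lambda^\alpha/\varepsilon^2$.

The indices $i\le\Lambda^\alpha$ contribute at most the first term of (3.3). For $\Lambda^\alpha<i<2^{l_0}$, drop the term $-\varepsilon$ and use Dudley's entropy integral [23], with the measure whose masses are proportional to $a_i^2$. The loss vectors have diameter at most one and entropy at most $K(\Lambda/u)^\alpha$. So these indices contribute at most $K(\Lambda^\alpha\sum a_i^2)^{1/2}$, the sum being over this range. They satisfy $\varepsilon^2i\le4\Lambda^\alpha$, so this is at most $K\Psi$.

Divide the remaining indices into blocks $B_l=\{i:2^l\le i<2^{l+1}\}$, $l\ge l_0$, completing the last block with examples of zero cost. Since $V>2$, we can choose $p>2$ such that
$$\tfrac12(1-2/p)^2>1/V.\tag{5.9}$$
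Let $q_{l,j}$ be the quantity $q_j$ of Lemma 5.4 for the empirical measure of $B_l$. Put $q_{l,-1}=1$ and
$$r_{l,j}=2^{j/\alpha}(q_{l,j-1}+4^{-j}),\qquad j\ge0,$$
with $r_{l,j}=0$ for $j<0$. For any integer $s$, apply Lemma 5.4 with $Q_{l+s-1}$ equal to the empirical measure of $B_l$ whenever $l+s\ge1$, the other measures being arbitrary. This gives
$$\sum_lr_{l,l+s}^2\le K.\tag{5.10}$$

*One block.* Fix $l$ and write $N=2^l$. Norms below refer to the uniform probability measure on $B_l$. Let $v_i=(a_i/a_N)\ell_i(f(x_i))$ for $i\in B_l$. For each $j$, record the nearest point to $f$ in a set attaining $q_{l,j}$. The records up to index $j$ generate a $\sigma$-field $\mathcal E_j$ with at most $2^{2^{j+1}}$ atoms. Let $\mathcal E_{-1}$ be trivial, and put
$$\Delta_j=\mathbb E[v\mid\mathcal E_j]-\mathbb E[v\mid\mathcal E_{j-1}].$$
Then $v=\mathbb Ev+\sum_{j\ge0}\Delta_j$, a finite sum. The Lipschitz condition and Jensen's inequality give
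$$\mathbb E\|\Delta_j\|_p\le2\Lambda q_{l,j-1},\qquad\|\Delta_j\|_\infty\le2\Lambda,\qquad\mathbb E\|\Delta_j\|_1\le2\mathbb E\|v\|_1.$$

Let $M_j$ be the maximum of $1$ and the numbers $|\sum_i\xi_iz_i|/(\sum_iz_i^2)^{1/2}$, where $z$ ranges over the nonzero values of $\Delta_j$. Then
$$\mathbb E\sum_{i\in B_l}\xi_iv_i\le\sum_{j\ge0}\sqrt N\,\mathbb E\big[M_j\|\Delta_j\|_2\big].\tag{5.11}$$
Hoeffding's inequality gives $\mathbb P(M_j^2>u)\le2^{2^{j+1}+1}e^{-u/2}$ for $u\ge1$. Splitting at $M_j^2=8\cdot2^j$, we obtain
$$\mathbb E\big[M_j^\eta\|\Delta_j\|_p\big]\le K\Lambda2^{j\eta/2-j/\alpha}r_{l,j},\qquad1\le\eta\le2.\tag{5.12}$$

Put $\omega_j=2^j/(\varepsilon^2N)$ and $J_l=\Lambda\sqrt N(\varepsilon^2N)^{-1/V}$. If $\omega_j\ge1$, then (5.12) bounds the $j$-th term of (5.11) by $KJ_l\omega_j^{-1/V}r_{l,j}$.

If $\omega_j<1$, let $\varepsilon_j=c\varepsilon\omega_j^{1/p}$, with $c$ chosen so that these numbers sum to at most $\varepsilon/2$. Interpolation between $L_1$ and $L_p$ gives
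$$\|z\|_2\le u\|z\|_1+u^{-(1-2/p)}\|z\|_p\qquad(u>0).$$
Take $u=\varepsilon_j\sqrt N/M_j$, and use (5.12) with $\eta=2-2/p$. The $j$-th term of (5.11) is then at most
$$2\varepsilon_jN\,\mathbb E\|v\|_1+KJ_l\,\omega_j^{\frac12(1-2/p)^2-1/V}r_{l,j}.$$
Since $v\ge0$, the first terms sum to at most $\varepsilon\,\mathbb E\sum_iv_i$. In view of (5.9), we have proved
$$\mathbb E\sum_{i\in B_l}(\xi_i-\varepsilon)v_i\le KJ_l\sum_{s\in\mathbb Z}2^{-c|s-\log_2\varepsilon^2|}r_{l,l+s}.$$

*All blocks.* Multiply by $a_{2^l}$ and sum over $l$. For each $s$, apply Cauchy–Schwarz and (5.10). The total is at most
$$K\Lambda\Big(\sum_{l\ge l_0}a_{2^l}^2\,2^l(\varepsilon^22^l)^{-2/V}\Big)^{1/2}.$$
For $l\ge1$, the summand is at most $2\sum_{i\in B_{l-1}}a_i^2(\varepsilon^2i)^{-2/V}$. For $l=0$, it is the corresponding term with $i=1$. All these indices exceed $\Lambda^\alpha/\varepsilon^2$, so the minimum in (3.3) equals its second entry. The total is therefore at most $K\Psi$. ∎

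We can now prove the theorem. In the setting of Lemma 5.5, take $\lambda=\varepsilon n'/8$ and apply Proposition 5.1(e) to
$$F(z)=\lambda\sup_f\sum_ia_i(z_i-\varepsilon/2)\ell_i(f(x_i)).$$
For a fixed $f$, the infimum over $z$ lowers the value at $\xi$ by
$$4\lambda^2\sum_ia_i^2\ell_i(f(x_i))^2\le\frac{\lambda\varepsilon}2\sum_ia_i\ell_i(f(x_i)).$$
Hence
$$\mathbb Ee^{\lambda Z_\varepsilon}\le e^{\lambda\mathbb EZ_{\varepsilon/2}}\le e^{K\lambda\Psi(\Lambda,\varepsilon)}.\tag{5.13}$$

Let $Y=\sup_{\mathcal F_{d,\gamma}}(L-(1+\varepsilon)L_n)$ and $\eta=\varepsilon/(2+\varepsilon)$, and now put $\lambda=\eta n'/8$. For an independent copy $L_n'$ of $L_n$,
$$L_n'-(1+\varepsilon)L_n=(1+\varepsilon/2)\big[(L_n'-L_n)-\eta(L_n'+L_n)\big].$$
Apply Jensen's inequality, exchange each example with its copy at random, and apply Cauchy–Schwarz. This gives
$$\mathbb Ee^{\lambda Y/(2+\varepsilon)}\le\mathbb E\exp\Big(\lambda\sup_{f\in\mathcal F_{d,\gamma}}\sum_ia_i(\xi_i-\eta)\varphi(y_if(x_i))\Big).$$

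Condition on the instances. Write $f=f_1+\gamma f_2$, where $f_1$ comprises the first $d$ terms and $f_2\in conv(\mathcal H\cup\{0\})$. Covering the $d$ base functions and their coefficient vector gives a $(\delta/n')$-net for $f_1$, in the $L_2$ norm with masses $a_i$, of logarithmic size at most $Kd\log(2n'/\delta)$. Replacing $f_1$ by a net point changes the sum by at most $2/n'$. No replacement is needed when $d=0$.

For each net point, apply (5.13) with $\eta$ in place of $\varepsilon$, base class $\mathcal H\cup\{0\}$, and $\ell_i(u)=\varphi(y_i(f_1(x_i)+\gamma u))$. Summing over the net and using $\eta\ge\varepsilon/3$, we get
$$\log\mathbb Ee^{\lambda Y/(2+\varepsilon)}\le Kd\log(2n'/\delta)+K\lambda\Psi(\gamma/\delta,\varepsilon).$$
Markov's inequality gives the first assertion of Theorem 3.2, and Jensen's inequality gives the second. ∎

### 5.3. Proof for Corollaries 3.1 and 3.2

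Splitting the sum at $i=n'$ shows that $\sum_ia_i^2i^{-2/V}\le Kn'^{-2/\alpha}$. Also $\sum_{i\le\Lambda^\alpha}a_i\le\min\{1,\Lambda^\alpha/n'\}\le\Lambda n'^{-1/\alpha}$. Hence
$$\Psi(\Lambda,\varepsilon)\le K\Lambda\varepsilon^{-2/V}n'^{-1/\alpha}.\tag{5.14}$$

For Corollary 3.1, let $\Lambda=\gamma/\delta$. Apply Theorem 3.2 with a union bound over the powers of two in $[n'^{-1/2},1]$, of which there are at most $\log(16n')$. For each such $\varepsilon$ and each $f$ with $L(f)>L_n(f)$,
$$L(f)-L_n(f)\le\varepsilon L(f)+K\Lambda\varepsilon^{-2/V}n'^{-1/\alpha}+\frac{Ks}{\varepsilon n'}.$$
Put
$$\varepsilon_*=n'^{-1/2}\max\{(\Lambda/L(f))^{\alpha/2},\ (s/L(f))^{1/2}\}\ge n'^{-1/2}.$$
If $\varepsilon_*<1$, a power of two in $[\varepsilon_*,2\varepsilon_*)$ makes the right side at most $K\varepsilon_*L(f)$. If $\varepsilon_*\ge1$, the bound $L(f)-L_n(f)\le\varepsilon_*L(f)$ is trivial. This proves Corollary 3.1.

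For $N$ equal costs, (3.3) and (5.14) give $\Psi(1/\delta,\varepsilon)\le K\psi(N)$. Applying Theorem 3.2 to each class separately proves the upper bound of Corollary 3.2.

For the lower bound, choose the class with the larger value of $\lambda_j\psi(n_j)$, and write $\lambda,N$ for its cost and sample size. Place the other class at $z_0$. With $k,m$ as in section 5.1, put
$$J=\min\{N,\max\{k,\lceil N/m\rceil\}\},\qquad b=\sqrt{J/N},\qquad\tau=\tfrac1{12}\min\{1,(k/J)^{1/\alpha}\}.$$
Apply Lemma 5.2 with $\tau_j=\tau$, $\pi_{ij}=1/(2J)$ and $b_{ij}=b$, for $j\le J$ and all $i$ in the chosen class. Its hypotheses hold, and the examples are i.i.d. within each class. Either $b=1$, or $m>1$ and $b\ge m^{-1/2}\ge16\varepsilon$. Thus $R\ge\lambda\tau b/64$.

If $J\le k$, then $\tau b=\frac1{12}\min\{1,\sqrt{k/N}\}$. Otherwise $J\le2N/m\le1024\varepsilon^2N$, and
$$\tau b=\tfrac1{12}k^{1/\alpha}J^{-1/V}N^{-1/2}\ge c\,\varepsilon^{-2/V}\delta^{-1}N^{-1/\alpha}.$$
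In both cases $R\ge c\lambda\psi(N)$. When $\varepsilon=1$ we have $b=1$, so the assertions about zero loss hold as well. ∎
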